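# Extrapolated Double Spatial Regression: Root-n Inference under Spatial Confounding by Arbitrarily Rough Matérn Trends

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unmeasured environmental variables can vary sharply over short distances, and regression estimates are biased when such a variable is associated with the exposure. Wiecha, Hoppin and Reich (2024) proved that Double Spatial Regression is root-$n$ asymptotically normal when the spatial trends are sufficiently smooth. For Matérn trends of smoothness $\tau$ in dimension $d$, their theorem needs $\tau>d/2$, and the sharp threshold for Hölder classes corresponds to $\tau>d/4$. Both exclude the exponential covariance in the plane. We construct a two-stage estimator with the same normal limit and a closed-form variance estimate for every $\tau>0$. The result holds for almost every realization of the trends. It allows nonstationarity, spatially varying smoothness, nonlinear transformations of the field, arbitrary location densities, and additional fixed trends whose Besov smoothness indices sum to more than $d/2$. None of these features has to be known. We also show that the exponent in our main condition on the covariance cannot be taken below $d/2$ for any estimator.

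## 1 Introduction

Exposures and health outcomes often share unmeasured, spatially structured causes. The resulting spatial confounding biases regression coefficients and invalidates their standard errors (Paciorek, 2010). Several remedies remove an estimated spatial trend before estimating the coefficient (Thaden and Kneib, 2018; Dupont et al., 2022).

Wiecha, Hoppin and Reich (2024), hereafter WHR, placed this approach within the theory of Robinson (1988) and Chernozhukov et al. (2018), under the name Double Spatial Regression (DSR). Their Theorem 1 gives root-$n$ asymptotic normality and a valid sandwich variance. It requires the treatment and response trends to have Besov smoothness $\alpha_X>d/2$ and $\alpha_Y>d^2/(4\alpha_X)$, both at least 1. The restriction matters in practice. In their simulation with exponential covariance, no method's 95% interval had coverage above 0.2% (their Table S10).

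Weaker conditions are known for other estimators. Undersmoothed series estimators need only that two smoothness indices sum to more than $d/2$ (Donald and Newey, 1994). The same holds for double cross-fit estimators of the expected conditional covariance, the functional underlying the slope (Newey and Robins, 2018), even with unknown smoothness (McClean et al., 2024). Below this threshold, that functional cannot be estimated at the root-$n$ rate uniformly over Hölder balls (Robins et al., 2009). Recent work on the related variance problem studies the slower rates that remain possible (Aronow and Lopatto, 2026; Dobriban et al., 2026).

In spatial statistics, Gilbert et al. (2025) prove consistency of generalized least squares when the exposure has non-spatial variation. Datta and Stein (2025) and Huang (2026) characterize consistent estimability when it has none. For a single Gaussian field with a correctly specified stationary covariance of known smoothness, root-$n$ results are available for the nugget variance (Chen et al., 2000; Tang et al., 2021). This suggests that random fields are easier to remove than the worst functions of equal roughness. We know of no corresponding result for the slope without a parametric model for the trends.

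We prove such a result. One estimator, which we call extrapolated DSR, satisfies both conclusions of WHR's theorem when each trend is the sum of two parts:

- a fixed function in the Besov range where the two indices sum to more than $d/2$;
- a smooth transformation of a Matérn-type field of *any* positive smoothness.

Either part may be absent, so the assumptions strictly weaken those of WHR.

The estimator computes a residual cross-product at several spatial scales and extrapolates to scale zero. Using separate observations for the two residuals is the idea of double cross-fitting (Newey and Robins, 2018). Richardson extrapolation with known exponents has been used for pairwise difference estimators (Honoré and Powell, 2005). Our exponents are unknown, so we learn the weights by the adaptive filtering method of Juditsky and Nemirovski (2009); see also Harchaoui et al. (2018). The main new step is to show that, on an arbitrary random design, the *realized* bias from a rough field can be extrapolated away with error $o(n^{-1/2})$.

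## 2 Extrapolated Double Spatial Regression

### 2.1 Model and notation

We observe a response $Y_i$, regressors $X_i\in\mathbb R^p$ and a location $S_i\in\mathbb R^d$, with

$$Y_i=X_i^T\beta_0+g_0(S_i)+U_i,\qquad X_i=m_0(S_i)+V_i,\qquad i=1,\dots,n. \tag{1}$$

As in WHR's theory, $X_i$ contains both treatments and covariates. Let $\mathcal B_x$ be the closed ball of radius $x$ about the origin, and let $\mathbf e$ be the first coordinate vector. Let $Z$ be a vector-valued Gaussian field on $\mathcal B_2$ with continuous paths, mean $\mu(s)$ and matrix covariance function $C(s,t)$. The trends are

$$g_0(s)=\bar g(s)+\phi_0\{Z(s)\},\qquad m_{0l}(s)=\bar m_l(s)+\phi_l\{Z(s)\},\quad l=1,\dots,p. \tag{2}$$

The functions $\bar g,\bar m_l,\phi_l,\mu$ and $C$ are non-random and unknown. The field is drawn once, and its components may be arbitrarily correlated.

### 2.2 Extrapolated Double Spatial Regression estimator

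For an integer $k\ge3$, to be chosen from the locations, put

$$N=n^{1/k},\qquad J=k^3,\qquad \rho=(N/n)^{1/d},\qquad r_j=2^jN^{1/d}\rho\quad(0\le j\le 2J).$$

Partition $\mathbb R^d$ into cubes of side $\rho$, called *cells*. Separately, partition it into cubes of side $n^{-1/k^2}$, called *blocks*. Only blocks meeting $\mathcal B_1$ are used.

**First stage.** For $t\in\mathbb R^d$, let $w(t)\in\mathbb R^n$ be the vector of least Euclidean norm that is supported on the sites in the cell of $t$ and satisfies $\sum_lw_l(t)f(S_l)=f(t)$ for all polynomials $f$ of degree at most $k^2$. These are least squares prediction weights.

The *targets* of site $i$ are the points $S_i\pm ar_j\mathbf e$, for $1\le a\le d+1$ and $0\le j\le2J$. Let $I$ be the set of sites $i$ such that:

- **R1)** for every $x\ge\rho$, at most $nx^d\log^2n$ sites lie within distance $x$ of $S_i$;
- **R2)** at every target $t$ of $i$, $w(t)$ exists and $\|w(t)\|^2\le N^{-1}\log n$.

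Write $I_B=\{i\in I:S_i\in B\}$ for a block $B$, and $c_a=(-1)^a\binom{d+1}{a}$. For $i\in I$, the right and left residuals of a data vector $y$ at scale $r_j$ are

$$\Delta^\pm_{ij}y=y_i+\sum_{a=1}^{d+1}c_a\,w(S_i\pm ar_j\mathbf e)^Ty .$$

We apply $\Delta^\pm_{ij}$ to $X$ coordinatewise, and to a function through its values at the sites. The score of block $B$ at scale $r_j$ is

$$T_{Bj}(\beta)=\frac1n\sum_{i\in I_B}(\Delta^+_{ij}X)\,\Delta^-_{ij}(Y-X\beta).$$

**Extrapolation.** Let $\Pi=\{\pi\in\mathbb R^{J+1}:\sum_{j=0}^J\pi_j=1,\ \|\pi\|_1\le k^J\}$. For $x=(x_0,\dots,x_{2J})$, define

$$\mathcal E(x)=\sum_{j=0}^J\hat\pi_jx_j,\qquad \hat\pi\in\arg\min_{\pi\in\Pi}\ \max_{0\le u\le J}\Big|\sum_{j=0}^J\pi_j(x_{j+u}-x_j)\Big|. \tag{3}$$

This is a linear program, and we break ties by least Euclidean norm. It seeks a combination of scales whose value does not change when all scales are doubled. For vectors, $\mathcal E$ acts coordinatewise.

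**Algorithm 1** (Extrapolated DSR estimation of $\beta_0$).

1. Keep the first $n'$ observations, where $n'\le n$ is the largest integer of the form $\lfloor\exp(\sqrt l)\rfloor$ with $l\in\mathbb N$. Write $n$ for $n'$ in the remaining steps.
2. Let $k$ be the largest integer in $[3,3+\log\log n]$ for which $|I|\ge(1-1/k)n$.
3. Set $\hat V_i=\Delta^+_{i0}X$ and $\hat A=n^{-1}\sum_{i\in I}\hat V_i\hat V_i^T$.
4. Starting from $\beta=0$, apply the following update $\lceil\log n\rceil$ times, and call the result $\hat\beta$:
$$\beta\leftarrow\beta+\hat A^{-1}\sum_B\mathcal E\{T_{B0}(\beta),\dots,T_{B,2J}(\beta)\}.$$
5. With $\hat U_i=\Delta^-_{i0}(Y-X\hat\beta)$, return $\hat\beta$ and
$$\widehat{Var}(\hat\beta)=n^{-2}\hat A^{-1}\Big(\sum_{i\in I}\hat U_i^2\hat V_i\hat V_i^T\Big)\hat A^{-1}.$$

If no $k$ qualifies or $\hat A$ is singular, return zero and the identity matrix. Step 1 discards $o(n)$ observations. Its only purpose is to give a result for almost every $Z$.

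### 2.3 Regularity conditions

For a constant $K\ge1$, write $G_D=\{K(D+1)\}^{K(D+1)}$.

**B1)** Given $Z$, the observations are i.i.d. from a law $P=P_Z$ obeying (1) and (2). The law $P_S$ of $S_i$ does not depend on $Z$, is concentrated on $\mathcal B_1$, and has a density $p_S\in L_q$ for some $1\le q\le\infty$.

**B2)** For almost every $Z$, the following hold under $P$. The errors satisfy $E(U_i\mid X_i,S_i)=0$ and $E(V_i\mid S_i)=0$, and $E(U_i^2+\|V_i\|^2\mid S_i)$ is bounded. The matrices $A=E(V_iV_i^T)$ and $\Omega=E(U_i^2V_iV_i^T)$ are finite and nonsingular.

**B3)** The functions $\bar m_l\in B^{\alpha_X}_{2q',\infty}(\mathbb R^d)$ and $\bar g\in B^{\alpha_g}_{2q',\infty}(\mathbb R^d)$ are bounded. Here $1/q+1/q'=1$, both indices are positive, and $\alpha_X+\alpha_g>d/2$.

**B4)** For every multi-index $\zeta$, $|\partial^\zeta\phi_l(z)|\le G_{|\zeta|}\exp(K\|z\|)$, and the $\zeta$th derivatives of $s\mapsto\mu(s)$ and $s\mapsto C(s,s)$ are bounded by $G_{|\zeta|}$. For some $\nu\in(0,1)$,
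$$\|\partial^\zeta_{s,t}C(s,t)\|\le G_{|\zeta|}\|s-t\|^{\nu-|\zeta|}\qquad(s\ne t,\ |\zeta|\ge1).$$

**B5)** There are $b>d/2$ and Hölder continuous functions $a_1,\dots,a_L:\mathcal B_1\to(0,\infty)$ with the following property. For each $s\in\mathcal B_1$ and $\theta\in[0,1]$, each entry of
$$C\{s+\theta r\mathbf e,\ s-(1-\theta)r\mathbf e\}-C(s,s),\qquad 0<r\le1,$$
is within $Kr^b$ of a linear combination of the functions $r^{a_l(s)}(\log r)^j$, where $1\le l\le L$ and $0\le j<L$. The coefficients may depend arbitrarily on $s$ and $\theta$.

The number $\nu$ and the exponents $a_l$ may be arbitrarily close to zero.

**Theorem 1.** *Suppose B1–B5 hold, and let $\Sigma=A^{-1}\Omega A^{-1}$. For almost every realization of $Z$, under $P$,*

$$\sqrt n(\hat\beta-\beta_0)=A^{-1}n^{-1/2}\sum_{i=1}^nV_iU_i+o_P(1),\qquad n\widehat{Var}(\hat\beta)\xrightarrow{P}\Sigma .$$

*Consequently,*

$$\sqrt n\,\Sigma^{-1/2}(\hat\beta-\beta_0)\xrightarrow{D}N(0,I_p),\qquad \widehat{Var}(\hat\beta)^{-1/2}(\hat\beta-\beta_0)\xrightarrow{D}N(0,I_p).$$

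The proof is in Section S1. By dominated convergence, the two normal limits also hold after averaging over $Z$.

WHR's Assumptions A1–A6 imply B1–B5. To see this, take $Z=0$ and $\phi_l=0$. Their response trend is $h_0=m_0^T\beta_0+g_0$, so $g_0$ has smoothness $\min(\alpha_X,\alpha_Y)>0$, while $\alpha_X>d/2$.

### 2.4 Smoothness conditions

By Cauchy's estimates, polynomials and the exponential, logistic and probit functions satisfy the condition on $\phi_l$ in B4. Log-Gaussian trends and binary treatments are therefore allowed.

The next result verifies the conditions on the field. Put $\mathcal M_\tau(x)=x^\tau K_\tau(x)$, where $K_\tau$ is the modified Bessel function of the second kind.

**Proposition 1.** *Suppose each entry of $C(s,t)$ is a finite sum of terms*

$$\sigma(s,t)\,\mathcal M_{\tau(s,t)}\big[\{(s-t)^TH(s,t)(s-t)\}^{1/2}\big], \tag{4}$$

*where $\sigma$, $\tau>0$ and the positive definite matrix $H$ are real analytic near $\mathcal B_2\times\mathcal B_2$. Suppose also that $\mu$ is real analytic near $\mathcal B_2$. Then $\mu$ and $C$ satisfy B4 and B5.*

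Constant $\sigma,\tau,H$ give the multivariate Matérn models of Gneiting et al. (2010) and Matérn coregionalization models. Varying parameters give nonstationary models such as those of Paciorek and Schervish (2006). If both trends are Matérn draws of smoothness $\tau$ in the plane, the conditions compare as follows.

| Result | Smoothness required |
|---|---|
| WHR, Theorem 1 | $\tau>1$ |
| Hölder threshold (series, double cross-fitting) | $\tau>1/2$ |
| Theorem 1 | $\tau>0$ |

In particular, Theorem 1 covers the data-generating process of WHR's Table S10, where $\tau=1/2$.

Randomness of the trends is not enough by itself, even when they are Gaussian and stationary. The bound $d/2$ in B5 cannot be lowered.

**Theorem 2.** *Let $0<b<d/2$ and $p=1$, and let $P_S$ be uniform on $\mathcal B_1$. For every sequence of estimators $\tilde\beta$, there is a model satisfying B1–B4, and B5 with this $b$, in which $\sqrt n(\tilde\beta-\beta_0)$ fails to be $O_P(1)$ for a set of $Z$ of positive probability. In this model the errors are Gaussian and both trends are stationary isotropic Gaussian fields.*

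Proposition 1 and Theorem 2 are proved in Sections S2 and S3.

## 3 Discussion

When the regressors have non-spatial variation, the roughness of a Matérn-type confounder has no first-order asymptotic cost. Extrapolated DSR has the same limit as the infeasible residual-on-residual regression that knows $h_0$ and $m_0$. This is compatible with the Hölder lower bounds, because Theorem 1 permits an exceptional null set of trends.

Theorem 1 concerns Algorithm 1, and makes no claim about WHR's Kriging estimators. The tuning sequences were chosen for the proof and take effect only in very large samples. We have not studied finite-sample performance. The theory also excludes preferential sampling, in which $P_S$ depends on $Z$, and it leaves the boundary case $b=d/2$ open.

## Supplementary Materials

### S1 Proof of Theorem 1

Since $n'/n\to1$, Step 1 of the algorithm changes $n^{-1/2}\sum V_iU_i$ by $o_P(1)$ and changes the variance normalization by a factor tending to one. We may therefore let $n$ run through the integers $\lfloor\exp(\sqrt l)\rfloor$. Along this sequence, $\sum n^{-c}<\infty$ for every $c>0$.

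By decreasing the indices, we may assume that $\alpha_X,\alpha_g\le d$ and $2b=d+\nu$. The constant $K$, including the one in $G_D$, may grow from line to line. All bounds are for large $n$. An $o(1)$ in an exponent is uniform over the indices and the locations under consideration.

Put

$$h=n^{-1/d},\qquad R=(d+2)r_{2J},\qquad \kappa_{ii'}=h^\nu\min\{1,(h/\|S_i-S_{i'}\|)^d\}.$$

The cells of all targets of $i$ lie within distance $R$ of $S_i$. Whenever $k_n\le k\le3+\log\log n$ for a fixed sequence $k_n\to\infty$:

- $\log n$, $K^J$, $k^J$, $G_{k^2+1}$ and the number of blocks, which is $O(N^{d/k})$, are all $N^{o(1)}$;
- $N\to\infty$, $N=n^{o(1)}$, and $h\le\rho\le r_0\le R\le n^{o(1)}h$.

#### S1.1 The locations and the fixed trends

Write $\Delta^\pm_{ij}y=y_i+(W_j^\pm y)_i$, where the $n\times n$ matrices $W_j^\pm$ have zero rows outside $I$.

**Lemma 1.** *There are $k_n\to\infty$ and events $\mathcal D_n$, determined by the locations and with probability tending to one, on which $k\ge k_n$ and the following hold.*

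*(a) The $i$th rows of $W_j^+$ and $W_j^-$ have disjoint supports not containing $i$, and squared norms at most $N^{-1+o(1)}$. Also $\|W_j^\pm\|_{op}\le N^{o(1)}$, and $\|w(t)\|_1\le n^{o(1)}$ at each target of a site in $I$.*

*(b) $\max_{i\in I}n^{-1}\sum_{i'}\kappa_{ii'}\le n^{-1-\nu/d+o(1)}$.*

*(c) $n^{-1}\sum_{i\in I}(\Delta^\pm_{ij}\bar g)^2\le n^{o(1)}h^{2\alpha_g}$, and likewise for $\bar m_l$ with $\alpha_X$.*

*Proof.* First fix $k$. We show that site 1 belongs to $I$ with probability tending to one.

The maximal function $p^*(s)=\sup_{x>0}x^{-d}P_S(s+\mathcal B_x)$ is finite almost everywhere, by the Hardy–Littlewood theorem. Given $S_1$, the expected number of sites within distance $x\ge\rho$ is at most $nx^d\{p^*(S_1)+1\}$. Markov's inequality at the $O(\log n)$ radii $2^l\rho\le2$ bounds the conditional probability that R1 fails by $K\{p^*(S_1)+1\}/\log n$. The unconditional probability therefore tends to zero.

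For R2, consider one of the finitely many targets $t$ of site 1. Its cell does not contain $S_1$, so $w(t)$ depends only on $(t,S_2,\dots,S_n)$. Translation is continuous in $L_1$, so the law of $t$ tends to $P_S$ in total variation. We may thus suppose that $t,S_2,\dots,S_n$ are i.i.d.

Let $\mathcal H$ be the hat matrix for cellwise polynomial regression of degree $k^2$ on these points. Its rank is $O(n/N)$, so exchangeability gives $E\mathcal H_{11}=O(1/N)$. If $\mathcal H_{11}<1$, the weights $\mathcal H_{1l}/(1-\mathcal H_{11})$, $l\ge2$, are supported in the cell and reproduce polynomials at $t$. Their squared norm is $\mathcal H_{11}/(1-\mathcal H_{11})$. Markov's inequality now gives R2 with probability tending to one.

Hence $|I|/n\to1$ in probability for each fixed $k$. The selected $k$ therefore tends to infinity in probability, which gives $k_n$.

(a) The support statement follows from $r_0/\rho\to\infty$. For fixed $a$, $j$ and sign, the matrix with rows $w(S_i\pm ar_j\mathbf e)$, $i\in I$, splits into submatrices with disjoint rows and columns, one for each cell. By R1 each submatrix has at most $KN\log^2n$ rows. By R2 its squared Frobenius norm is then at most $K\log^3n$. This bounds the operator norm, and R2 bounds the row norms. Finally, $w(t)$ has at most $nR^d\log^2n=n^{o(1)}$ nonzero entries, which bounds its $\ell_1$ norm.

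(b) By R1, sites within distance $\rho$ contribute at most $h^\nu N\log^2n$ to the sum. Each of the $O(\log n)$ remaining dyadic shells contributes at most $Kh^\nu\log^2n$.

(c) We use the following standard consequence of Whitney's inequality (DeVore and Popov, 1988). Let $f\in B^\alpha_{2q',\infty}(\mathbb R^d)$ with $0<\alpha<d+1$, and partition $\mathbb R^d$ into cubes $Q$ of side $R\le1$. There are polynomials $f_Q$ of degree at most $d$ such that $\omega_R=\sum_Q1_{3Q}|f-f_Q|$ satisfies $\|\omega_R\|_{2q'}\le KR^\alpha$.

For $S_i\in Q$, the functional $\Delta^\pm_{ij}$ annihilates $f_Q$ and uses only sites in $3Q$. Hence

$$\sum_{i\in I}(\Delta^\pm_{ij}f)^2\le(1+\|W_j^\pm\|_{op})^2\sum_{i=1}^n\omega_R(S_i)^2 .$$

For each non-random $k$, Hölder's inequality gives $E\omega_R(S_1)^2\le K\|p_S\|_qR^{2\alpha}$. By Markov's inequality and a union bound, $n^{-1}\sum_i\omega_R(S_i)^2\le R^{2\alpha}\log n$ holds for all candidate $k$, with probability tending to one. Include these events in $\mathcal D_n$ for $f=\bar g,\bar m_1,\dots,\bar m_p$. ∎

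#### S1.2 Adaptive extrapolation

The next lemma is a version of the commutation argument of Juditsky and Nemirovski (2009).

**Lemma 2.** *Let $x_j=\theta+y_j$. Suppose some $\pi\in\Pi$ satisfies $|\sum_j\pi_jy_{j+u}|\le\epsilon$ for $0\le u\le J$. Then $|\mathcal E(x)-\theta|\le3k^J\epsilon$.*

*Proof.* Put $z_u=\sum_j\hat\pi_jy_{j+u}$, so that $z_0=\mathcal E(x)-\theta$. Optimality in (3) gives $|z_u-z_0|\le2\epsilon$. Hence $|z_0-\sum_u\pi_uz_u|\le2k^J\epsilon$. Also
$$\Big|\sum_u\pi_uz_u\Big|=\Big|\sum_j\hat\pi_j\sum_u\pi_uy_{j+u}\Big|\le k^J\epsilon.\qquad∎$$

#### S1.3 The random trends

In this subsection the locations are fixed in $\mathcal D_n$, and expectations are over $Z$. By B1, this conditioning does not change the law of $Z$. Write $f_l=\phi_l(Z)$.

**Lemma 3.** *Let $\Phi(t_1,\dots,t_m)=E\prod_{a=1}^mf_{l_a}(t_a)$, with $2\le m\le4$. Let $\vartheta(t_1,\dots,t_m)$ list the means and covariances of $Z(t_1),\dots,Z(t_m)$.*

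*(a) $\Phi=\Theta\circ\vartheta$, where the derivatives of $\Theta$ of order $D$ are bounded by $G_D$ on the convex hull of the range of $\vartheta$.*

*(b) If $t_a$ is at distance at least $\delta$ from the other arguments, then $|\partial^\zeta_{t_a}\Phi|\le G_{|\zeta|}\delta^{\nu-|\zeta|}$ for $|\zeta|\ge1$.*

*(c) $\|f_l(s)-f_l(t)\|_{L_4}\le K\|s-t\|^{\nu/2}$.*

*Proof.* (a) Let $\Theta$ be the Gaussian expectation of $\prod_a\phi_{l_a}(z_a)$, viewed as a function of the mean and covariance matrix. By Gaussian integration by parts (Price, 1958), a derivative in a mean coordinate puts one derivative on the integrand. A derivative in a covariance coordinate puts two, with a factor of at most one. B4 then gives the bound. The derivatives extend continuously to singular covariance matrices. The chain rule and Taylor's formula remain valid there, as one sees by adding $\epsilon$ times the identity and letting $\epsilon\downarrow0$.

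(b) Put $D=|\zeta|$. Since $\delta\le4$, B4 bounds each derivative of $\vartheta$ in $t_a$ of order $D'\ge1$ by $G_{D'}\delta^{\nu-D'}$. The chain rule gives at most $(KD)^D$ terms. Each is a derivative of $\Theta$ of order at most $D$, times derivatives of $\vartheta$ whose orders sum to $D$. The bound follows after enlarging $K$.

(c) Integrating B4 along a segment gives

$$\|C(s,t)-C(s,s)\|\le K\|s-t\|^\nu. \tag{5}$$

Hence $E\|Z(s)-Z(t)\|^2\le K\|s-t\|^\nu$. The mean value theorem, Hölder's inequality and Gaussian moment bounds complete the proof. ∎

**Lemma 4.** *(a) For $i,i'\in I$ and $0\le l\le p$, $|E(\Delta^\pm_{ij}f_l\,\Delta^\pm_{i'j}f_l)|\le n^{o(1)}\kappa_{ii'}$.*

*(b) For each block $B$ there is $\pi^B\in\Pi$, not depending on the realization of $Z$, with the following property. For $0\le u\le J$ and $1\le l\le p$, the variables*

$$F_i=\sum_{j=0}^J\pi^B_j\,(\Delta^+_{i,j+u}f_l)(\Delta^-_{i,j+u}f_0)$$

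*satisfy $|E(F_iF_{i'})|\le n^{o(1)}\kappa_{ii'}$ for all $i,i'\in I_B$.*

*Proof.* Put $\delta=\|S_i-S_{i'}\|$. The coefficients of $\Delta_{ij}^\pm$ sum to zero and have $\ell_1$ norm $n^{o(1)}$. Lemma 3(c) therefore gives $\|\Delta^\pm_{ij}f_l\|_{L_4}\le n^{o(1)}h^{\nu/2}$. If $\delta\le4R$, then $h^\nu\le n^{o(1)}\kappa_{ii'}$, and both claims follow from Hölder's inequality for any $\pi^B\in\Pi$.

Assume from now on that $\delta>4R$. Since $\delta\le2$,

$$n^{-2}\le h^{2b}\le K\kappa_{ii'},\qquad R^{d+1}\le KR^\nu(R/\delta)^d\le n^{o(1)}\kappa_{ii'}. \tag{6}$$

For (a), expand $E\{f_l(t)f_l(t')\}$ in $t$ about $S_i$ to degree $d$. The functional $\Delta^\pm_{ij}$ annihilates the polynomial. By Lemma 3(b), the remainder is at most $KR^{d+1}\delta^{\nu-d-1}\le KR^\nu(R/\delta)^d$. Now apply (6).

We prove (b) in four steps.

*Step 1: replace predictions by point values.* Let $\Phi(t_1,\dots,t_4)=E\{f_l(t_1)f_0(t_2)f_l(t_3)f_0(t_4)\}$. Then $E(F_iF_{i'})$ is a linear combination of terms in which each argument of $\Phi$ is either set to the central site or averaged with weights $w(t)$ over the cell of a target $t$. The coefficients have total absolute value $n^{o(1)}$.

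Replace these averages, one at a time, by evaluation at $t$. The cell of $t$ is at distance at least $r_0/2$ from the other three arguments, because right and left targets lie on opposite sides of their site and $\delta>4R$. The weights reproduce polynomials of degree $k^2$. Taylor's theorem and Lemma 3(b) thus bound the total error by

$$n^{o(1)}G_{k^2+1}(K\rho/r_0)^{k^2+1}\le n^{-k/d+o(1)}\le n^{-2}.$$

Up to this error, $E(F_iF_{i'})$ equals

$$\sum_{j,j'}\pi^B_j\pi^B_{j'}\sum_{a,\tilde a,a',\tilde a'=0}^{d+1}c_ac_{\tilde a}c_{a'}c_{\tilde a'}\,\Phi(S_i+ar\mathbf e,\ S_i-\tilde ar\mathbf e,\ S_{i'}+a'r'\mathbf e,\ S_{i'}-\tilde a'r'\mathbf e), \tag{7}$$

where $r=r_{j+u}$ and $r'=r_{j'+u}$.

*Step 2: separate the two sites.* Split the increment of $\vartheta$ from $\vartheta(S_i,S_i,S_{i'},S_{i'})$ into three parts:

- $x_1$, for the means and covariances of the first two arguments;
- $x_2$, for those of the last two arguments;
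- $x_3$, for the covariances between the two pairs.

By B4 and (5), all three are $O(R^\nu)$. Expand $\Theta$ to the fixed degree $\lceil(d+1)/\nu\rceil$, with remainder $O(R^{d+1})$. Then replace $x_3$ by its Taylor polynomial of degree $d$ in the four displacements. By B4, the error is $O\{\delta^\nu(R/\delta)^{d+1}\}$, and this polynomial has bounded coefficients when written in the displacements divided by $\delta$.

Up to $O\{R^\nu(R/\delta)^d\}$, the value of $\Phi$ in (7) is therefore a sum of boundedly many terms $\gamma\Psi\Psi'$. Here $\gamma$ is bounded and depends only on $S_i$ and $S_{i'}$. The factor $\Psi$ is a monomial of bounded degree in the entries of $x_1$ and in $ar/\delta$ and $\tilde ar/\delta$. The factor $\Psi'$ is an analogous monomial for $i'$.

For each such term the sum (7) factorizes. By (6), it suffices to choose $\pi^B$ so that

$$\Big|\sum_{a,\tilde a}c_ac_{\tilde a}\sum_j\pi^B_j\,\Psi(a,\tilde a,r_{j+u})\Big|\le n^{o(1)}h^b \tag{8}$$

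for all these monomials and all $i\in I_B$. If $\Psi\equiv1$, the left side vanishes because $\sum_ac_a=0$.

*Step 3: a filter for one site.* Let $\Psi$ have positive degree, and fix $a,\tilde a$. On $0<r\le r_{2J}$, each factor of $\Psi$ is bounded. Each is also within $Kr^b$ of a linear combination of $r,\dots,r^d$ and the functions in B5 at $s=S_i$. For the covariance between the two displaced points, this is B5 with $\theta=a/(a+\tilde a)$ and distance $(a+\tilde a)r$; the increment is zero if $a=\tilde a=0$. For the other factors it follows from Taylor's theorem.

Multiplying the factors shows that $\Psi$ is within $Kr^b$ of a linear combination of

$$r^{\lambda_m(S_i)}(\log r)^{m'},\qquad 1\le m\le L',\quad 0\le m'<L'. \tag{9}$$

Here $L'$ is fixed, and $\lambda_1,\dots,\lambda_{L'}$ is a fixed list of nonempty sums of the functions $1,a_1,\dots,a_L$, with repetition allowed. Each $\lambda_m$ is Hölder continuous and bounded away from zero. Define

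$$Q_s(z)=\prod_{m=1}^{L'}\left\{\frac{z-2^{\lambda_m(s)}}{1-2^{\lambda_m(s)}}\right\}^{L'}.$$

Then $Q_s(1)=1$. In the $\ell_1$ norm on coefficients, $\|Q_s\|_1\le K$ and $\|Q_s-Q_t\|_1\le K\|s-t\|^\eta$ for some $\eta>0$.

Let $z$ act on sequences as the shift $j\mapsto j+1$. At $r=r_j$, each function in (9) is $2^{j\lambda_m(S_i)}$ times a polynomial in $j$ of degree less than $L'$, so $Q_{S_i}$ annihilates it. Hence $Q_{S_i}$ maps the sequence $\Psi(a,\tilde a,r_j)$ to a sequence bounded by $KR^b$.

*Step 4: a filter for the block.* Choose $s_B\in B\cap\mathcal B_1$ and put $M=\lfloor J/L'^2\rfloor$. Let $\pi^B$ be the coefficient vector of $Q_{s_B}^M$. This polynomial has degree at most $J$ and norm at most $K^M\le k^J$, so $\pi^B\in\Pi$. For $i\in I_B$, factoring a difference of $M$th powers gives

$$Q_{s_B}^M=(Q_{s_B}-Q_{S_i})^M+\tilde Q\,Q_{S_i},\qquad \|\tilde Q\|_1\le K^M,\quad \deg\tilde Q\le(M-1)L'^2 .$$

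The left side of (8) is therefore at most $K^Mn^{-\eta M/k^2}+K^MR^b$. Since $M/k^2\to\infty$ and $K^M=n^{o(1)}$, this proves (8). ∎

#### S1.4 Completion of the proof

**Step 1: the realized bias.** Define

$$\Lambda_{Bj}=\frac1n\sum_{i\in I_B}(\Delta^+_{ij}m_0)(\Delta^-_{ij}g_0)$$

and

$$\xi_n=\sqrt n\sum_B\sum_{u=0}^J\Big\|\sum_j\pi^B_j\Lambda_{B,j+u}\Big\|+\sum_{j,\pm}\frac1n\sum_{i\in I}\{(\Delta^\pm_{ij}g_0)^2+\|\Delta^\pm_{ij}m_0\|^2\}.$$

Fix locations in $\mathcal D_n$ and expand each coordinate of $\Lambda_{Bj}$ using (2). There are three kinds of term.

- The product of the fixed parts is at most $n^{-(\alpha_X+\alpha_g)/d+o(1)}$, by Lemma 1(c) and Cauchy–Schwarz.
- A mixed term has the form $n^{-1}\sum_{i\in I_B}x_i\Delta^\pm_{ij}f_l$, where the $x_i$ do not depend on $Z$ and $n^{-1}\sum x_i^2\le1$. Lemmas 4(a) and 1(b), with $2|x_ix_{i'}|\le x_i^2+x_{i'}^2$, bound its second moment by $n^{-1-\nu/d+o(1)}$.
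- After filtering by $\pi^B$, the product of the random parts is $n^{-1}\sum_{i\in I_B}F_i$. Lemmas 4(b) and 1(b) give the same bound on its second moment.

Lemma 1(c), and Lemma 4(a) with $i=i'$, control the second sum in $\xi_n$. The numbers of blocks and scales, and the norms $\|\pi^B\|_1$, are all $n^{o(1)}$. So for some $c>0$, the expectation of $\xi_n$ over $Z$ is at most $n^{-2c}$ on $\mathcal D_n$.

By Markov's inequality, the joint probability of $\mathcal D_n\cap\{\xi_n>n^{-c}\}$ is at most $n^{-c}$. This is summable along our sequence of $n$. By Tonelli's theorem, the conditional probability given $Z$ tends to zero for almost every $Z$.

Fix such a $Z$ for which B2 holds. Constants may now depend on $Z$. Write $E_S$ for expectation under $P$ given locations in $\mathcal D_n\cap\{\xi_n\le n^{-c}\}$, an event whose probability tends to one. Note that $n^{-c}\le N^{-1}$.

**Step 2: the errors.** We have

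$$T_{Bj}(\beta_0)=n^{-1}\sum_{i\in I_B}V_iU_i+\Lambda_{Bj}+\varepsilon_{Bj},$$

where

$$n\varepsilon_{Bj}=\sum_{i\in I_B}\{(\Delta^+_{ij}m_0)(\Delta^-_{ij}U)+(\Delta^+_{ij}V)(\Delta^-_{ij}g_0)\}+V^T\Xi U .$$

Here $\Xi=W^-+(W^+)^T+(W^+)^TW^-$, and $W^\pm$ is $W_j^\pm$ with the rows outside $I_B$ set to zero.

By Lemma 1(a), $\Xi$ has zero diagonal and $\|\Xi\|_F^2\le nN^{-1+o(1)}$. Independence across sites and B2 give $E_S\|V^T\Xi U\|^2\le K\|\Xi\|_F^2$. The two linear terms have second moments at most $N^{o(1)}n\xi_n$, by the operator norm bound. Thus

$$E_S\|\varepsilon_{Bj}\|^2\le n^{-1}N^{-1+o(1)}. \tag{10}$$

Lemma 1(a) and the bound on $\xi_n$ also give

$$E_S\ n^{-1}\sum_{i\in I}\|\Delta^\pm_{ij}X-V_i\|^2\le N^{-1+o(1)}. \tag{11}$$

Put $A_B=n^{-1}\sum_{i\in I_B}V_iV_i^T$. By (11) and Cauchy–Schwarz,

$$T_{Bj}(\beta)=T_{Bj}(\beta_0)-(A_B+\Gamma_{Bj})(\beta-\beta_0),\qquad E_S\|\Gamma_{Bj}\|\le N^{-1/2+o(1)}. \tag{12}$$

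**Step 3: asymptotic linearity.** Let $\psi_n=n^{-1}\sum_{i\in I}V_iU_i$ and $A_n=\sum_BA_B$. Apply Lemma 2 in each block and coordinate. Take $\pi=\pi^B$, and let $\theta$ be the relevant coordinate of $n^{-1}\sum_{i\in I_B}V_iU_i-A_B(\beta-\beta_0)$. For all $\beta$ simultaneously,

$$\Big\|\sum_B\mathcal E\{T_{B\cdot}(\beta)\}-\psi_n+A_n(\beta-\beta_0)\Big\|\le Kk^{2J}\Big\{\frac{\xi_n}{\sqrt n}+\sum_{B,j}\big(\|\varepsilon_{Bj}\|+\|\Gamma_{Bj}\|\,\|\beta-\beta_0\|\big)\Big\}.$$

Both $k^{2J}$ and the number of pairs $(B,j)$ are $N^{o(1)}$. By (10) and (12), the right side is $o_P(1)(n^{-1/2}+\|\beta-\beta_0\|)$, where the $o_P(1)$ factor does not depend on $\beta$.

Since $|I|/n\to1$ in probability, uniform integrability gives $n^{-1}\sum_{i\notin I}\|V_i\|^2=o_P(1)$. Hence $A_n\to A$ in probability, and $\hat A\to A$ by (11). In the same way, $n^{-1}\sum_{i\notin I}E(U_i^2\|V_i\|^2\mid S_i)=o_P(1)$. The set $I$ depends only on the locations and $E(V_iU_i\mid S_i)=0$, so the conditional Chebyshev inequality gives

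$$\psi_n=n^{-1}\sum_{i=1}^nV_iU_i+o_P(n^{-1/2}).$$

Let $\delta_l$ be the $l$th iterate of Algorithm 1 minus $\beta_0$. We have shown that

$$\|\delta_{l+1}-A^{-1}\psi_n\|\le\epsilon_n(n^{-1/2}+\|\delta_l\|)\quad\text{for all }l,$$

where $\epsilon_n=o_P(1)$. When $\epsilon_n\le1/3$, this implies $\|\delta_l\|\le3^{-l}\|\beta_0\|+O_P(n^{-1/2})$, uniformly in $l$. The penultimate iterate thus has error $O_P(n^{-1/2})$. One more use of the inequality gives $\hat\beta-\beta_0=A^{-1}\psi_n+o_P(n^{-1/2})$, which is the stated expansion.

**Step 4: the variance estimate.** Put $\tilde U_i=\Delta^-_{i0}(Y-X\beta_0)-U_i$ and $\tilde V_i=\hat V_i-V_i$. Then

$$\hat U_i\hat V_i-U_iV_i=(\tilde U_iV_i+U_i\tilde V_i+\tilde U_i\tilde V_i)-\hat V_i(\Delta^-_{i0}X)^T(\hat\beta-\beta_0). \tag{13}$$

By Lemma 1(a), the quantities $(U_i,V_i)$, $\tilde U_i$ and $\tilde V_i$ are independent given the locations. Uniformly in $i$,
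$$E_S\tilde U_i^2=(\Delta^-_{i0}g_0)^2+o(1),\qquad E_S\|\tilde V_i\|^2=\|\Delta^+_{i0}m_0\|^2+o(1).$$
Since $g_0$ is bounded, $\max_i|\Delta^-_{i0}g_0|\le n^{o(1)}$. The average squared norm of the first term in (13) therefore has conditional expectation at most $n^{o(1)}\xi_n+o(1)$, which tends to zero.

The average squared norm of the second term is at most

$$n\|\hat\beta-\beta_0\|^2\cdot\frac{\max_{i\in I}\|\hat V_i\|^2}{n}\cdot\frac1n\sum_{i\in I}\|\Delta^-_{i0}X\|^2 .$$

The outer factors are $O_P(1)$. The middle factor is $o_P(1)$, by (11) and $E\|V_i\|^2<\infty$.

Cauchy–Schwarz, uniform integrability and the law of large numbers now give $n^{-1}\sum_{i\in I}\hat U_i^2\hat V_i\hat V_i^T\to\Omega$ in probability. Hence $n\widehat{Var}(\hat\beta)\to\Sigma$. The central limit theorem and Slutsky's lemma finish the proof. ∎

### S2 Proof of Proposition 1

It suffices to treat one term (4). Mellin inversion of the Bessel function gives

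$$\mathcal M_\tau(x)=\frac{2^{\tau-1}}{2\pi\mathrm i}\int_{\Re z=1/2}\Gamma(z)\Gamma(z+\tau)(x^2/4)^{-z}\,dz. \tag{14}$$

The product of gamma functions decays like $\exp(-\pi|\Im z|)$, up to a power of $|\Im z|$. So (14) is holomorphic for $\Re\tau>0$ and $|\arg x^2|<\pi$, and the contour may be shifted.

*Condition B4.* Choose $0<\nu<\min(1,\inf\tau)$. For real $s\ne t$, consider the complex polydisc of radius $c\|s-t\|$ about $(s,t)$, where $c$ is a small constant. On this polydisc, $\sigma,\tau,H$ are holomorphic and bounded, and $\Re\tau\ge\nu$. The quadratic form $x^2$ in (4) satisfies $|\arg x^2|\le\pi/2$ and $|x^2|\asymp\|s-t\|^2$.

Move the contour to $\Re z=-\nu/2$. Only the pole at zero is crossed, so

$$\mathcal M_\tau(x)=2^{\tau-1}\Gamma(\tau)+O(\|s-t\|^\nu)$$

on the polydisc. The function $\sigma2^{\tau-1}\Gamma(\tau)$ is analytic in $(s,t)$ and equals (4) on the diagonal. Cauchy's estimates for this function, for $\mu$ and for the remainder give B4.

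*Condition B5.* Along the path in B5, regard $\sigma,\tau,H$ as functions of $r\in[0,1]$. Then $x^2=r^2H_{11}(r)$, and (4) equals

$$\frac1{2\pi\mathrm i}\int_{\Re z=1/2}r^{-2z}\Gamma(z)F(r,z)\,dz,\qquad F(r,z)=\sigma(r)2^{\tau(r)-1}\Gamma\{z+\tau(r)\}\{H_{11}(r)/4\}^{-z}.$$

Replace $F$ by its Taylor polynomial of degree $d$ in $r$. The error in the integral is $O(r^d)$, uniformly in $s$ and $\theta$. The coefficient of $r^l$ is meromorphic in $z$, with poles of order at most $l+1$ at $z=-\tau(s,s)-j$, for $j=0,1,\dots$.

Choose $c'\in[d,d+1]$ at distance at least $1/4$ from both $\mathbb Z$ and $\tau(s,s)+\mathbb Z$, and move the contour to $\Re z=-c'$. The new integrals are $O(r^{2d})$, again uniformly. The residues have the form $r^{l+2j}$ or $r^{l+2j+2\tau(s,s)}$, with $0\le l,j\le d$, times polynomials in $\log r$ of degree at most $d+1$.

The only term with exponent zero comes from $l=0$ and the simple pole at $z=0$. It is the value of (4) at $(s,s)$. All other exponents are positive Lipschitz functions of $s$. Hence B5 holds with $b=d$. ∎

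### S3 Proof of Theorem 2

The proof transfers variance from the errors to field components of very short range. Building one unfavourable law from perturbations at widely separated scales follows the approach of Ritov and Bickel (1990).

*A family of models.* Take a finite or infinite sequence of pairs $(v_l,\gamma_l)$, $l\ge1$, with

$$0<\gamma_l\le1,\qquad 0\le v_l\le2^{-l}\gamma_l^b. \tag{15}$$

Let $Z$ be a centered scalar Gaussian field with covariance $\sum_lv_l\exp(-\|s-t\|^2/\gamma_l^2)$, and put $v=\sum_lv_l\le1$. With independent standard normal variables $\epsilon_{0i},\epsilon_{1i},\epsilon_{2i}$, set

$$X_i=Z(S_i)+\sqrt{1-v}\,\epsilon_{0i}+\epsilon_{1i},\qquad Y_i=Z(S_i)+\sqrt{1-v}\,\epsilon_{0i}+\epsilon_{2i}.$$

This is model (1) with $\beta_0=(1-v)/(2-v)$, $m_0=Z$ and $g_0=(1-\beta_0)Z$. The errors $U_i$ and $V_i$ are independent and nondegenerate normal variables. Thus B1–B3 hold.

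For B4, take $\nu=\min(b,1/2)$. For $|\zeta|\ge1$, we have $\sup_y\|y\|^{|\zeta|-\nu}|\partial^\zeta\exp(-\|y\|^2)|\le G_{|\zeta|}$. Rescaling and using $\sum_lv_l\gamma_l^{-\nu}\le1$ gives B4. The field has continuous paths by (5) and Kolmogorov's criterion.

For B5, note that $\exp(-x^2)-1$ differs from its Taylor polynomial of degree $\lfloor b\rfloor$ by at most $Kx^b$, for all $x\ge0$. Set $x=r/\gamma_l$, multiply by $v_l$ and sum using (15). This gives B5 with the given $b$ and with integer exponents.

*Distance between models.* Condition on the locations and integrate out $Z$. The vector $X-Y$ is independent of $X+Y$ and has the same law in all models. The vector $(X+Y)/2$ is centered Gaussian. Its covariance matrix has diagonal entries $3/2$ and eigenvalues at least $1/2$.

For two such matrices $C_1,C_2$, the symmetrized Kullback–Leibler divergence is

$$\tfrac12\operatorname{tr}\{C_1^{-1}(C_1-C_2)C_2^{-1}(C_1-C_2)\}\le2\|C_1-C_2\|_F^2 .$$

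Also $E\exp(-2\|S_1-S_2\|^2/\gamma^2)\le K\gamma^d$. By Pinsker's and Minkowski's inequalities, deleting all components with $l\ge t$ changes the law of $n$ observations in total variation by at most

$$Kn\sum_{l\ge t}v_l\gamma_l^{d/2}. \tag{16}$$

*Construction.* Tightness under $P_Z$ for almost every $Z$ implies tightness after averaging over $Z$. It therefore suffices to find a model in which the latter fails. We may assume that $\sqrt n(\tilde\beta-\beta_0)$ is tight in every model with finitely many components, since otherwise we are done.

Suppose the first $t-1$ components have been chosen, giving the averaged law $\mathbb P_{t-1}$ and slope $\beta^{(t-1)}$. Choose $M_t\ge t$ such that

$$\sup_n\mathbb P_{t-1}\{\sqrt n|\tilde\beta-\beta^{(t-1)}|>M_t\}\le1/4 .$$

Set $v_t=8M_tn_t^{-1/2}$ and $\gamma_t=(tn_tv_t)^{-2/d}$. Here $n_0=1$, and $n_t\ge2n_{t-1}$ is taken so large that (15) holds. This is possible because $v_t\gamma_t^{-b}$ is a constant multiple of $n_t^{b/d-1/2}$ and $b<d/2$.

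Let $\mathbb P_\infty$ and $\beta^{(\infty)}$ correspond to the whole sequence. At sample size $n_t$, the bound (16) equals $Kn_t\sum_{l\ge t}(ln_l)^{-1}\le2K/t$. The derivative of $(1-v)/(2-v)$ is at most $-1/4$ on $[0,1]$, so

$$|\beta^{(\infty)}-\beta^{(t-1)}|\ge v_t/4=2M_tn_t^{-1/2}.$$

It follows that

$$\mathbb P_\infty\{\sqrt{n_t}\,|\tilde\beta-\beta^{(\infty)}|\ge M_t\}\ge3/4-2K/t .$$

Since $M_t\to\infty$, tightness fails. ∎
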